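# Polynomial Sample Compression for Multi-label Concept Classes under Every Spanning Notion of VC-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies which notions of VC-dimension bound the size of sample compression schemes for multi-label concept classes. We prove that every notion $\mathrm{VCD}_\Psi$ based on spanning families of label mappings does so polynomially: each class with $\mathrm{VCD}_\Psi \le d$ has a scheme of size $O(d^4\log^4 d)$, side information included. The class need not be maximum, no reduction property is required, and the bound does not depend on the number of labels, which may be infinite. It suffices that the mappings separate the labels, and this condition is also necessary. Bounds in terms of the dimension alone were known for the Graph-dimension, which can be infinite when $\mathrm{VCD}_\Psi$ equals 1. Our result follows from a theorem about a smaller parameter, the completed Natarajan dimension, which also covers classifiers that maximize a score. We further show that dimension 1 always yields a scheme of size 1 without side information. This answers a question of Samei, Semukhin, Yang and Zilles about Pollard's pseudo-dimension.

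**Keywords:** multi-label concept class, sample compression, VC-dimension, label mapping

## 1. Introduction

A sample compression scheme (SCS) for a concept class $C$ keeps a few examples from any sample labeled by a concept in $C$, in such a way that all labels of the sample can be recovered (Littlestone and Warmuth, 1986). The *sample compression conjecture* asserts that a binary class of VC-dimension $d$ has an SCS of size $O(d)$. Floyd and Warmuth (1995) proved this for maximum classes. For arbitrary binary classes, Moran and Yehudayoff (2016) obtained size $2^{O(d)}$, and Cai et al. (2026) recently obtained size $O(d^2\log^2 d)$. Subsequent improvements to $O(d^2)$ are surveyed by Hanneke and Shaeiri (2026).

With more than two labels, one must first decide which dimension is meant. In the framework of Gurvits (1997), one fixes a family $\Psi$ of mappings from labels to $\{0,1\}$, applies one mapping at each instance, and takes the largest VC-dimension that results. This number is denoted $\mathrm{VCD}_\Psi(C)$, and it obeys a Sauer bound whenever the mappings are *spanning*. Samei, Semukhin, Yang and Zilles, cited below as Samei et al., asked which of these notions yield compression. They constructed schemes of size $d$ for $\mathrm{VCD}_\Psi$-maximum classes when $\Psi$ has their reduction property, and schemes of size 1 for classes of Graph-dimension 1.

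For classes that are not maximum, the general results known to us concern the Graph-dimension $d_G$. David et al. (2016) gave schemes of size $2^{O(d_G)}$. Cai et al. (2026) improved this to $O(d_G^2\log^2 d_G)$, using a reduction to the binary case (see also Attias et al., 2024). These results give no bound in terms of $\mathrm{VCD}_\Psi$ alone, because a class with $\mathrm{VCD}_\Psi=1$ can have arbitrarily large Graph-dimension. Learnability does not supply such a bound either. The DS dimension characterizes multi-label learnability (Brukhim et al., 2022), yet some classes of DS dimension 1 have no SCS of bounded size (Pabbaraju, 2024). To our knowledge, it was therefore open whether a general spanning notion bounds the compression size by any function at all.

Our contributions are as follows.

1. We prove that every class with $\mathrm{VCD}_\Psi\le d$ has an SCS of size $O(d^4\log^4 d)$, for every spanning $\Psi$ (Corollary 8). Among families of $\{0,1\}$-valued mappings, those that bound the compression size are exactly those that separate the labels (Theorem 14).

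2. We derive this from the same bound in terms of the *completed Natarajan dimension*, a parameter that is at most $\mathrm{VCD}_\Psi$ for every separating $\Psi$ (Theorem 7). The theorem also applies to score-maximizing classifiers over arbitrary label sets (Corollary 15).

3. We show that classes of dimension 1 have an SCS of size 1 without side information (Theorem 17). For Pollard's pseudo-dimension, this question was left open in Section 9.2 of Samei et al.

We do not know whether the exponent 4 is optimal. For binary classes and for the Graph-dimension, the bounds cited above are better.

The closest earlier work is that of Cai et al. (2026), from which we take four ideas:

- partition the class into cells by means of binary tests;
- select concepts in each cell by a fixed order;
- measure progress by the entropy of the cell masses;
- finish with multiplicative weights.

Their compressor transmits the tests that define the cells. That is impossible here, since one example carries arbitrarily many tests and no bounded message can name one of them. Moreover, $\mathrm{VCD}_\Psi$ controls only tests at *distinct* instances, so the binary class formed by all tests may have infinite VC-dimension. This also blocks a direct use of the method of Montasser et al. (2019), who expand examples into sets of binary examples and pay the dual VC-dimension.

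In our scheme the decompressor finds its own tests. Compressor and decompressor solve the same kind of fixed-point problem, one on the whole sample and the other on a small subsample. The two solutions may use entirely different tests. A two-sided inequality shows that the decompressor's solution nevertheless either identifies enough concepts or increases the entropy (Lemma 12). To deal with tests at a common instance, we cap the weight of each example, as in smooth boosting (Servedio, 2003).

## 2. Preliminaries

Let $X$ be an instance space, and let each $x\in X$ have a set of labels $Y_x$. These sets may be infinite. A *(multi-label) concept class* is a nonempty set $C\subseteq\prod_{x\in X}Y_x$. A *sample* is a finite set of examples $(x,y)$ with $y\in Y_x$. It is *$C$-realizable* if some $c\in C$ satisfies $c(x)=y$ for all its examples. Distinct examples of a realizable sample have distinct instances. In asymptotic bounds, $\log d$ stands for $\log\max\{d,2\}$.

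**Definition 1** *A* sample compression scheme *for $C$ with $k$ examples and $b$ bits is a pair $(f,g)$ of mappings. For every $C$-realizable sample $S$, the compressor $f$ returns a pair $(S',\sigma)$ with $S'\subseteq S$, $|S'|\le k$ and $\sigma\in\{0,1\}^{b}$. The decompressor $g$ returns an element $g(S',\sigma)$ of $\prod_x Y_x$ that is consistent with $S$. The* size *of the scheme is $k+b$.*

Side information is allowed here, as in Moran and Yehudayoff (2016) and Cai et al. (2026). Samei et al. use the case $b=0$.

**Definition 2** (Gurvits, 1997) *Let $\Psi=(\Psi_x)_{x\in X}$, where $\Psi_x$ is a family of mappings $Y_x\to\{0,1\}$. Then $\mathrm{VCD}_\Psi(C)$ is the supremum of all $n$ for which there are distinct instances $x_1,\dots,x_n$ and mappings $\psi_i\in\Psi_{x_i}$ with*
$$\{(\psi_1(c(x_1)),\dots,\psi_n(c(x_n)))\mid c\in C\}=\{0,1\}^n .$$

We call $\Psi$ *separating* if, for all $x$ and all distinct $a,b\in Y_x$, some $\psi\in\Psi_x$ has $\psi(a)\ne\psi(b)$. For finite label sets, $\Psi$ is *spanning* if each $\Psi_x$ spans $\mathbb R^{Y_x}$. Every spanning family is separating. Indicators of single labels give the Graph-dimension, and thresholds on ordered labels give Pollard's pseudo-dimension. Both families are separating.

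We use two standard facts. The first is Sauer's bound (Sauer, 1972). The second is the chaining bound for VC classes (see Devroye and Lugosi, 2001, Chapters 3 and 4).

**Lemma 3** *There is an absolute constant $K\ge1$ with the following property. If $\emptyset\ne\mathcal F\subseteq\{0,1\}^n$ has VC-dimension at most $d$, where $d\ge1$, then $|\mathcal F|\le(n+1)^d$ and*
$$\mathbb E\max_{h\in\mathcal F}\Big|\sum_{i=1}^n\xi_ih_i\Big|\le K\sqrt{dn},$$
*where $\xi_1,\dots,\xi_n$ are independent uniform signs.*

Entropy and relative entropy use natural logarithms. By Pinsker's inequality, the total variation distance between distributions $p$ and $p'$ is at most $\sqrt{\mathrm{KL}(p\|p')/2}$.

## 3. The Completed Natarajan Dimension

A Natarajan mapping distinguishes two labels $a$ and $b$ and ignores the concepts that take neither. Our sufficient condition for compression asks these concepts to choose a side as well.

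**Definition 4 (completion)** *A* test *is a triple $z=(x,a,b)$ with $x\in X$ and distinct $a,b\in Y_x$. It* belongs to *the example $(x,a)$. A* completion *of $C$ assigns to every test $z$ a function $e_z:C\to\{0,1\}$ such that*

*(i) $e_{(x,a,b)}(c)+e_{(x,b,a)}(c)=1$ for all $c\in C$;*

*(ii) $e_{(x,a,b)}(c)=0$ whenever $c(x)=a$.*

We read $e_{(x,a,b)}(c)=1$ as a vote of $c$ for $b$ against $a$. If $(x,a)$ is an example of the sample, such a vote is an error.

**Definition 5** *A* transversal *is a finite set of tests at pairwise distinct instances. The* dimension *of a completion is the supremum of the sizes of the transversals $W$ with $\{(e_z(c))_{z\in W}\mid c\in C\}=\{0,1\}^W$. The* completed Natarajan dimension *$\mathrm{CND}(C)$ is the least dimension of a completion of $C$.*

By (i) and (ii), $\mathrm{CND}(C)$ is at least the Natarajan dimension. For binary classes it equals the VC-dimension.

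**Proposition 6** *If $\Psi$ is separating, then $\mathrm{CND}(C)\le\mathrm{VCD}_\Psi(C)$.*

**Proof** For each $x$ and each unordered pair $\{a,b\}\subseteq Y_x$, choose $\psi\in\Psi_x$ with $\psi(a)\ne\psi(b)$. Put $e_{(x,a,b)}(c)=1$ exactly when $\psi(c(x))=\psi(b)$. This defines a completion. Each $e_z$ has the form $c\mapsto\psi(c(x))$ or $c\mapsto1-\psi(c(x))$, so its dimension is at most $\mathrm{VCD}_\Psi(C)$. ■

## 4. Sample Compression Schemes of Polynomial Size

This section proves the following theorem.

**Theorem 7** *Let $d\ge1$. Every class $C$ with $\mathrm{CND}(C)\le d$ has a sample compression scheme with $O(d^4\log^3d)$ examples and $O(d^4\log^4d)$ bits. The implied constants are absolute.*

Proposition 6 then gives our main application.

**Corollary 8** *Let $\Psi$ be spanning or, more generally, separating. Every class $C$ with $\mathrm{VCD}_\Psi(C)\le d$, where $d\ge 1$, has a sample compression scheme of size $O(d^4\log^4d)$.*

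It is enough to treat finite classes, by the following version of the compactness theorem of Ben-David and Litman (1998).

**Lemma 9** *If every finite subclass of $C$ has a scheme with $k$ examples and $b$ bits, then so does $C$.*

**Proof** See the appendix. ■

Restricting a completion to a subclass, or to fewer labels, does not increase its dimension. For the rest of this section we therefore assume that $C$ is finite and that $Y_x=\{c(x)\mid c\in C\}$. We fix a completion of dimension at most $d$ and a linear order $\prec$ on $C$. We also fix linear orders on the examples and on the tests.

We use the constants
$$\beta=2^{-4},\qquad \gamma=2^{-10},\qquad \varepsilon=2^{-17},\qquad \eta=2^{-18}.$$
For $D=K_1d\ln(2d)$, put
$$L=\frac{D+1}{\eta},\qquad \kappa=\frac{\varepsilon^2}{256K^2dL},\qquad s=\frac{4L}{\kappa},\qquad N=\Big\lfloor\frac{D}{2\varepsilon}\Big\rfloor+1 .$$
Then $s=O(dD^2)$ and $Ns=O(dD^3)$. Hence we can choose the absolute constant $K_1$ so large that, for all $d\ge1$,
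$$d\ln(Ns+1)\le D. \tag{1}$$

### 4.1 Cells and a Potential

Let $W$ be a transversal with $|W|\le Ns$. Two concepts lie in the same *cell* of $W$ if they have the same value under $e_z$ for every $z\in W$. By Lemma 3 and (1), there are at most $e^D$ cells. For a distribution $\mu$ on $C$, let $\mu_W$ be the induced distribution on cells, and let $H_W(\mu)$ be the entropy of $\mu_W$. Thus $0\le H_W(\mu)\le D$. We write $\mu(h)$ for the expectation of a function $h$ under $\mu$.

Let $A$ be a $C$-realizable sample. A *weighting of $A$* assigns a weight $w_z\ge0$ to every test that belongs to an example of $A$, so that the tests of each example have total weight at most $\kappa$. The weightings form a polytope $\Omega(A)$. If $T\subseteq A$, then $\Omega(T)\subseteq\Omega(A)$, by padding with zeros. Put
$$|w|=\sum_zw_z,\qquad \ell_w(c)=\sum_zw_z\,(e_z(c)-\eta).$$

For an example $t$, let $\mathrm{err}_t(\mu)$ be the maximum of $\mu(e_z)$ over the tests $z$ belonging to $t$, or $0$ if there are none. Define
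$$P_A(\mu)=\max_{w\in\Omega(A)}\mu(\ell_w)=\kappa\sum_{t\in A}\max\{0,\mathrm{err}_t(\mu)-\eta\},$$
$$J_{W,A}(\mu)=H_W(\mu)-P_A(\mu),\qquad \Phi(W,A)=\max_\mu J_{W,A}(\mu).$$
The potential $\Phi$ is large when some distribution spreads over many cells while rarely erring on the tests of $A$. A point mass on a concept consistent with $A$ has $J_{W,A}=0$. Therefore
$$0\le\Phi(W,A)\le D. \tag{2}$$

We now define dual quantities, omitting $W$ from the notation. For a weighting $w$, a cell $\tau$ and a concept $c\in\tau$, let
$$m_w(\tau)=\min_{c'\in\tau}\ell_w(c'),\qquad \mathrm{ex}_w(c)=\ell_w(c)-m_w(\tau),$$
$$F(w)=\ln\sum_\tau e^{-m_w(\tau)},\qquad p_w(\tau)=e^{-m_w(\tau)-F(w)} .$$
We call $\mathrm{ex}_w(c)\ge0$ the *excess* of $c$. Note that $p_w$ is a distribution on cells. Define
$$G(\mu,w)=\mathrm{KL}(\mu_W\|p_w)+\mu(\mathrm{ex}_w).$$
Both summands are nonnegative. Expanding the relative entropy gives
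$$H_W(\mu)-\mu(\ell_w)=F(w)-G(\mu,w). \tag{3}$$
In particular,
$$J_{W,A}(\mu)\le F(w)-G(\mu,w)\qquad\text{for all }\mu\text{ and all }w\in\Omega(A). \tag{4}$$

### 4.2 Equilibria and Rounding

For $\theta\ge0$, let $\mathrm{first}_w(\tau,\theta)$ be the $\prec$-least concept $c\in\tau$ with $\mathrm{ex}_w(c)\le\theta$. Increasing $\theta$ can only move this concept earlier in the order.

For $\lambda\in\{\beta,\gamma\}$, let $\Theta_\lambda$ be the following distribution of $\theta$. With probability $\varepsilon/\lambda$, it is uniform on $[\lambda,2\lambda]$. Otherwise it is uniform on $[0,\varepsilon]$. This distribution has no atoms, and its mean is at most $2\varepsilon$.

Let $\mu_{w,\lambda}$ be the distribution of $\mathrm{first}_w(\tau,\theta)$ for independent $\tau\sim p_w$ and $\theta\sim\Theta_\lambda$.

**Lemma 10** *For every $C$-realizable sample $A$ and each $\lambda\in\{\beta,\gamma\}$, there is a weighting $w\in\Omega(A)$ such that*
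$$J_{W,A}(\mu_{w,\lambda})\ge F(w)-2\varepsilon\qquad\text{and}\qquad |w|\le L .$$

**Proof** Let $\Gamma$ be the distribution function of $\Theta_\lambda$, which is continuous. For $c\in\tau$,
$$\mu_{w,\lambda}(\{c\})=p_w(\tau)\,\max\Big\{0,\ \Gamma\Big(\min_{c'\in\tau,\,c'\prec c}\mathrm{ex}_w(c')\Big)-\Gamma(\mathrm{ex}_w(c))\Big\},$$
where an empty minimum is $\infty$ and $\Gamma(\infty)=1$. Hence $\mu_{w,\lambda}$ depends continuously on $w$.

Let $h(w)$ be the vector with coordinates $h(w)_z=\mu_{w,\lambda}(e_z)-\eta$. Map $w$ to the Euclidean projection of $w+h(w)$ onto $\Omega(A)$. By Brouwer's theorem, this map has a fixed point $w$. At this point, $\langle h(w),w'-w\rangle\le0$ for all $w'\in\Omega(A)$. Writing $\mu=\mu_{w,\lambda}$, we obtain $\mu(\ell_w)=P_A(\mu)$.

We have $\mu_W=p_w$ and $\mu(\mathrm{ex}_w)\le\mathbb E\,\theta\le2\varepsilon$. Thus (3) gives $J_{W,A}(\mu)\ge F(w)-2\varepsilon$.

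Finally, a concept $c^*$ consistent with $A$ has $\ell_w(c^*)=-\eta|w|$. Hence
$$\eta|w|\le F(w)\le J_{W,A}(\mu)+2\varepsilon\le D+1 .$$
■

We fix one such weighting for every triple $(W,A,\lambda)$ and call it the *equilibrium of $A$ at level $\lambda$*.

The cap $\kappa$ allows us to round a weighting to a transversal. Thus the next lemma needs no assumption about tests at a common instance.

**Lemma 11** *Let $w\in\Omega(A)$ with $|w|\le L$. There is a transversal $B$ of at most $s$ tests, each belonging to an example of $A$, such that the weighting $\hat w$ with weight $\kappa$ on each test of $B$, and $0$ elsewhere, satisfies*
$$|\ell_{\hat w}(c)-\ell_w(c)|\le\varepsilon\qquad\text{for all }c\in C .$$

**Proof** See the appendix. ■

We fix one such transversal for each $w$ and call it the *rounding* of $w$.

### 4.3 One Round

Given $W$ and a realizable sample $T$, the decompressor can compute the following objects:

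- the equilibrium $v$ of $T$ at level $\gamma$;
- the rounding of $v$, denoted $B(W,T)$;
- the set $R(W,T)=\{\mathrm{first}_v(\tau,\gamma)\mid\tau\text{ is a cell of }W\}$, which has at most $e^D$ concepts.

The next lemma is the core of the proof. It says that, for a suitable small $T\subseteq A$, one of the last two objects is useful for all of $A$.

**Lemma 12** *Let $W$ be a transversal with $|W|\le(N-1)s$. Let $A$ be a $C$-realizable sample whose instances do not occur in $W$. Then there is a subsample $T\subseteq A$ with $|T|\le s$ for which at least one of the following holds.*

*(a) There are a set $E\subseteq A$ with $|E|\le s$ and a distribution $\rho$ on $R(W,T)$ such that $\mathrm{err}_t(\rho)\le1/4$ for all $t\in A\setminus E$.*

*(b) $\Phi(W\cup B(W,T),\,A\setminus T)\ge\Phi(W,A)+2\varepsilon$.*

**Proof** Let $u$ be the equilibrium of $A$ at level $\beta$, and let $\mu=\mu_{u,\beta}$. Let $T$ consist of the examples to which the tests in the rounding of $u$ belong. Then $|T|\le s$ and $\hat u\in\Omega(T)$.

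Let $v$ be the equilibrium of $T$ at level $\gamma$, and let $\nu=\mu_{v,\gamma}$. Write $B=B(W,T)$, $R=R(W,T)$ and $r(\tau)=\mathrm{first}_v(\tau,\gamma)$. The set $W\cup B$ is a transversal of size at most $Ns$, so the left side of (b) is defined.

*Step 1: each distribution nearly fits the other weighting.* Since $v\in\Omega(A)$, Lemma 10 and (4) give
$$F(u)-2\varepsilon\le J_{W,A}(\mu)\le F(v)-G(\mu,v).$$
Since $\hat u\in\Omega(T)$, Lemmas 10 and 11 together with (3) give
$$F(v)-2\varepsilon\le J_{W,T}(\nu)\le H_W(\nu)-\nu(\ell_{\hat u})\le F(u)-G(\nu,u)+\varepsilon .$$
Adding these inequalities yields $G(\mu,v)+G(\nu,u)\le5\varepsilon$. As $\mu_W=p_u$, it follows that
$$\mu(\mathrm{ex}_v)\le5\varepsilon,\qquad \nu(\mathrm{ex}_u)\le5\varepsilon,\qquad \mathrm{KL}(p_u\|p_v)\le5\varepsilon. \tag{5}$$
By Pinsker's inequality, $p_u$ and $p_v$ have total variation distance at most $1/8$.

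*Step 2: the decompressor's concepts are rarely too early.* Call a cell $\tau$ *bad* if $r(\tau)\prec\mathrm{first}_u(\tau,\beta)$. In a bad cell, every concept $c\preceq r(\tau)$ has $\mathrm{ex}_u(c)>\beta$.

Conditioned on any cell $\tau$, the distribution $\nu$ produces a concept $c\preceq r(\tau)$ with probability at least $\varepsilon/\gamma$, because it does so whenever $\theta\ge\gamma$. By (5),
$$p_v(\text{bad})\cdot\frac\varepsilon\gamma\cdot\beta\le5\varepsilon .$$
Thus $p_v(\text{bad})\le5\gamma/\beta=5/64$, and so $p_u(\text{bad})\le1/4$.

For $\theta$ uniform on $[\beta,2\beta]$, define
$$\pi_=(\tau)=\Pr[\mathrm{first}_u(\tau,\theta)=r(\tau)],\qquad \pi_<(\tau)=\Pr[\mathrm{first}_u(\tau,\theta)\prec r(\tau)].$$
If $\tau$ is not bad, then $\mathrm{first}_u(\tau,\theta)\preceq\mathrm{first}_u(\tau,\beta)\preceq r(\tau)$, so these two probabilities sum to 1. Taking expectations over $\tau\sim p_u$, we get $\mathbb E\,\pi_=+\mathbb E\,\pi_<\ge3/4$. Hence $\mathbb E\,\pi_=\ge1/4$ or $\mathbb E\,\pi_<\ge1/2$.

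Put $q=\varepsilon/\beta$. This is the probability with which $\Theta_\beta$ draws from $[\beta,2\beta]$. Our constants satisfy $q/4=4\varepsilon=8\eta$.

*Step 3: if $\mathbb E\,\pi_=\ge1/4$, then (a) holds.* In this case $\mu(R)\ge q/4=8\eta$. Let $\rho$ be $\mu$ conditioned on $R$, and let
$$E=\{t\in A\mid\mathrm{err}_t(\mu)>2\eta\}.$$
For $t\in A\setminus E$ we have $\mathrm{err}_t(\rho)\le2\eta/(8\eta)=1/4$.

By (2) and (4), $F(u)\ge0$. Thus $J_{W,A}(\mu)\ge-2\varepsilon$, and
$$\kappa\eta\,|E|\le P_A(\mu)=H_W(\mu)-J_{W,A}(\mu)\le D+1 .$$
Hence $|E|\le L/\kappa\le s$.

*Step 4: if $\mathbb E\,\pi_<\ge1/2$, then (b) holds.* Call a concept *high* if its excess under $v$ exceeds $\gamma$, and *low* if this excess is at most $\gamma/2$. Every concept of $\tau$ that precedes $r(\tau)$ is high. Therefore
$$\mu(\text{high}\mid\tau)\ge q\,\pi_<(\tau).$$
A cell with $\mu(\text{low}\mid\tau)<1/2$ has conditional mean excess at least $\gamma/4$ under $v$. By (5), such cells have total $p_u$-mass at most $20\varepsilon/\gamma<1/4$.

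Suppose that two concepts of $\tau$ agree on all tests of $B$. They have the same value under $\ell_{\hat v}$. By Lemma 11, their excesses under $v$ differ by at most $2\varepsilon<\gamma/2$. Consequently, a high concept and a low concept always lie in different cells of $W\cup B$.

The entropy of a distribution $(p_i)$ is at least $1-\sum_ip_i^2$, since $-\ln p\ge1-p$. This lower bound is the probability that two independent draws differ. Applying it inside each cell of $W$ gives
$$H_{W\cup B}(\mu)-H_W(\mu)\ge\mathbb E_{\tau\sim p_u}\big[2\,\mu(\text{high}\mid\tau)\,\mu(\text{low}\mid\tau)\big]\ge q\Big(\frac12-\frac14\Big)=4\varepsilon .$$
Removing examples cannot increase the penalty, so $P_{A\setminus T}(\mu)\le P_A(\mu)$. Using Lemma 10 and then (4), we conclude that
$$\Phi(W\cup B,A\setminus T)\ge J_{W,A}(\mu)+4\varepsilon\ge F(u)+2\varepsilon\ge\Phi(W,A)+2\varepsilon .$$
■

### 4.4 The Compression Scheme

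In case (a), the decompressor knows $R(W,T)$ but not $\rho$. The weighted majority algorithm (Littlestone and Warmuth, 1994) provides a substitute, again without any test being named.

Let $R\subseteq C$ be nonempty. Give each concept in $R$ weight 1, and process a sequence $M$ of examples as follows. On reading an example, take the first test $z$ belonging to it for which the concepts with $e_z(c)=1$ carry at least half of the total weight. Halve the weights of these concepts. If there is no such test, do nothing. Let $\rho_{R,M}$ be the final weights, normalized to a distribution.

**Lemma 13** *Let $|R|\le e^D$, and let $A'$ be a sample. Suppose that some distribution $\rho$ on $R$ has $\mathrm{err}_t(\rho)\le1/4$ for all $t\in A'$. Then there is a sequence $M$ of at most $9D$ examples from $A'$ such that $\mathrm{err}_t(\rho_{R,M})<1/2$ for all $t\in A'$.*

**Proof** Start with the empty sequence. As long as some $t\in A'$ has $\mathrm{err}_t(\rho_{R,M})\ge1/2$, append it to $M$. After $j$ steps, the total weight is at most $e^D(3/4)^j$.

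Averaging over $\rho$ shows that some concept in $R$ has been halved at most $j/4$ times. Thus $2^{-j/4}\le e^D(3/4)^j$. Since $\ln(4/3)-\frac14\ln2>1/9$, we obtain $j\le9D$. ■

**Proof of Theorem 7.** By Lemma 9, we may work in the finite setting fixed above. Let $S$ be a $C$-realizable sample.

*Compression.* Put $W_0=\emptyset$ and $A_0=S$. In round $i=1,2,\dots$, apply Lemma 12 to $(W_{i-1},A_{i-1})$ to obtain $T_i$. If (a) holds, stop. Otherwise put
$$W_i=W_{i-1}\cup B(W_{i-1},T_i),\qquad A_i=A_{i-1}\setminus T_i . \tag{6}$$
By induction, $W_i$ is a transversal of size at most $is$ whose instances do not occur in $A_i$. So Lemma 12 applies in each of the first $N$ rounds. If none of these rounds stopped, we would have $\Phi(W_N,A_N)\ge2\varepsilon N>D$, contradicting (2). The process therefore stops in some round $n\le N$.

Let $R=R(W_{n-1},T_n)$, and let $E$ be the set given by (a). Apply Lemma 13 to $R$ and $A_{n-1}\setminus E$ to obtain a sequence $M$. The compressor keeps the set $S'$ of all examples that occur in $T_1,\dots,T_n$, in $E$ or in $M$. Thus
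$$|S'|\le Ns+s+9D=O(d^4\log^3d).$$

The sets $T_i$ are pairwise disjoint. The side information records $n$ and, for each example of $S'$, the set $T_i$ that contains it, if any. It also records $M$ as a list of positions in $S'$. This takes $O(d^4\log^4d)$ bits.

*Decompression.* The decompressor reads $T_1,\dots,T_n$ and $M$. It computes $W_1,\dots,W_{n-1}$ by the first formula in (6), then $R$, and then $\rho_{R,M}$. None of these computations uses $S$.

On an instance occurring in $S'$, it returns the stored label. On any other instance $x$, it returns a label $a$ such that
$$\rho_{R,M}(e_{(x,a,b)})<1/2\qquad\text{for all }b\in Y_x\setminus\{a\},$$
or an arbitrary label if there is none. By Definition 4(i), at most one label has this property.

Every example $(x,y)\in S\setminus S'$ lies in $A_{n-1}\setminus E$. By Lemma 13, $y$ has the displayed property. Hence the output is consistent with $S$. ■

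## 5. Which Notions of VCD Bound the Compression Size?

### 5.1 Label Mappings with Values in $\{0,1\}$

Within the framework of Definition 2, Corollary 8 leads to a complete answer.

**Theorem 14** *Let $Y$ be a label set, and let $\Psi$ be a family of mappings $Y\to\{0,1\}$, used at every instance. The following are equivalent.*

1. *$\Psi$ is separating.*
2. *For every $d\ge 1$, every class with labels in $Y$ and $\mathrm{VCD}_\Psi\le d$ has an SCS of size $O(d^4\log^4d)$.*
3. *Every class with labels in $Y$ and finite $\mathrm{VCD}_\Psi$ has an SCS of finite size.*

**Proof** Corollary 8 shows that 1 implies 2, and 2 clearly implies 3.

Suppose that no mapping separates the distinct labels $a$ and $b$. Then $C=\{a,b\}^{\mathbb N}$ has $\mathrm{VCD}_\Psi(C)=0$. On $m$ fixed instances there are $2^m$ realizable samples, and they must receive distinct messages. A scheme of size $k$ has at most $(2m+1)^k2^k$ messages available for them. This is less than $2^m$ for large $m$, so 3 fails. ■

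The following class shows that Corollary 8 is not implied by bounds in terms of the Graph-dimension. It is a version of a class used by Daniely et al. (2011).

**Example 1** *Let $X=\{1,\dots,m\}$. The labels are the subsets of $X$ and one further symbol $\circ$. For $I\subseteq X$, let $c_I(x)=I$ if $x\in I$, and $c_I(x)=\circ$ otherwise. The indicator of $\circ$ shows that $C=\{c_I\mid I\subseteq X\}$ has Graph-dimension $m$.*

*Let each $\Psi_x$ consist of the constant 1 and the indicators of all labels other than $\circ$. This family is spanning. At any instance, each of its nonconstant mappings takes the value 1 on at most one concept, so $\mathrm{VCD}_\Psi(C)=1$. With $X=\mathbb N$, the same construction gives a separating $\Psi$ and a class of infinite Graph-dimension with $\mathrm{VCD}_\Psi=1$.*

### 5.2 Classifiers That Maximize a Score

The vote of a concept in a completion need not be determined by the label that it predicts. This makes Theorem 7 applicable to a common way of defining multi-label classes.

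Let $Y$ be linearly ordered. Suppose that each $c\in C$ has a score function $\phi_c:X\times Y\to\mathbb R$, and that $c(x)$ is the least maximizer of $\phi_c(x,\cdot)$. The *comparison class* consists of the binary functions
$$(x,a,b)\mapsto\mathbf 1[\phi_c(x,a)<\phi_c(x,b)],\qquad c\in C,$$
defined on the triples with $a<b$.

**Corollary 15** *If the comparison class has VC-dimension at most $d$, where $d\ge1$, then $C$ has an SCS of size $O(d^4\log^4d)$, regardless of the number of labels.*

**Proof** For $a<b$, put $e_{(x,a,b)}(c)=\mathbf 1[\phi_c(x,a)<\phi_c(x,b)]$ and $e_{(x,b,a)}=1-e_{(x,a,b)}$. The least maximizer wins every comparison, so this is a completion. Its dimension is at most $d$, and Theorem 7 applies. ■

For linear scores, Daniely and Shalev-Shwartz (2014) obtained schemes of size linear in the number of parameters. Corollary 15 makes no assumption on the form of the scores.

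### 5.3 The Natarajan and DS Dimensions

Theorem 7 is false for the Natarajan dimension itself. Pabbaraju (2024) constructed a class of DS dimension 1, and hence of Natarajan dimension at most 1, that has no SCS of finite size, even with side information. This class is PAC-learnable (Brukhim et al., 2022). Theorem 7 and Proposition 6 therefore have the following consequence.

**Corollary 16** *There is a PAC-learnable class $C$ with $\mathrm{CND}(C)=\infty$. It has $\mathrm{VCD}_\Psi(C)=\infty$ for every separating $\Psi$, even if $\Psi$ is chosen to suit $C$.*

## 6. Sample Compression for Classes of Dimension 1

In dimension 1, a single example suffices. The proof adapts the tree ordering that Ben-David (2015) used for binary classes and that Attias et al. (2024) used for the Graph-dimension. It requires no finiteness assumption.

**Theorem 17** *Every class with $\mathrm{CND}(C)\le1$ has an SCS with one example and no side information. In particular, this holds if $\mathrm{VCD}_\Psi(C)\le1$ for some separating $\Psi$, and thus for every class of pseudo-dimension 1.*

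**Proof** Fix a completion of dimension at most 1 and a concept $c_0\in C$. Call a test $z$ *active* if $e_z(c_0)=1$, and in that case put $V_z=\{c\in C\mid e_z(c)=0\}$.

Let $z$ and $z'$ be active tests at distinct instances, and suppose that $V_z\cap V_{z'}\ne\emptyset$. On this pair of tests, $c_0$ realizes the pattern $(1,1)$, and a common member of the two sets realizes $(0,0)$. One of the other two patterns must be missing. Hence one of $V_z$ and $V_{z'}$ contains the other.

For an example $t$, let $V(t)$ be the intersection of the sets $V_z$ over all active tests belonging to $t$. An empty intersection is $C$. Let $S$ be a nonempty sample consistent with $c^*\in C$. Then $c^*\in V(t)$ for all $t\in S$.

We claim that the sets $V(t)$, for $t\in S$, form a chain. Suppose that $V(t)\not\subseteq V(t')$. Then some active test $z'$ of $t'$ has $V(t)\not\subseteq V_{z'}$. Thus no active test $z$ of $t$ has $V_z\subseteq V_{z'}$. All these sets contain $c^*$, so every such $z$ has $V_{z'}\subseteq V_z$. Therefore $V(t')\subseteq V_{z'}\subseteq V(t)$, which proves the claim.

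The compressor keeps an example $t\in S$ for which $V(t)$ is smallest. The empty sample is compressed to itself.

Given $t$, the decompressor returns the stored label at the instance of $t$. At any other instance $x$, it compares all pairs of labels. Write a pair as $a,b$ so that $z=(x,a,b)$ is active. Declare $a$ the winner if $V(t)\subseteq V_z$, and $b$ the winner otherwise. Return the label that wins all its comparisons, or an arbitrary label if there is none.

Let $(x,y)\in S\setminus\{t\}$, and consider a comparison involving $y$. If $y=a$, then $V(t)\subseteq V((x,y))\subseteq V_z$, so $y$ wins. If $y=b$, then $e_z(c^*)=1$. Thus $c^*\in V(t)\setminus V_z$, and again $y$ wins. Hence the output is consistent with $S$. ■

## Bibliography

I. Attias, S. Hanneke, and A. Ramaswami. Sample compression scheme reductions. arXiv:2410.13012, 2024.

S. Ben-David. 2 notes on classes with Vapnik-Chervonenkis dimension 1. arXiv:1507.05307, 2015.

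S. Ben-David and A. Litman. Combinatorial variability of Vapnik-Chervonenkis classes with applications to sample compression schemes. *Discrete Applied Mathematics*, 86(1):3–25, 1998.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *Proceedings of FOCS*, 2022.

Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *Proceedings of COLT*, 2014.

A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. In *Proceedings of COLT*, pages 207–232, 2011.

O. David, S. Moran, and A. Yehudayoff. On statistical learning via the lens of compression. arXiv:1610.03592, 2016.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

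S. Floyd and M. K. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21(3):269–304, 1995.

L. Gurvits. Linear algebraic proofs of VC-dimension based inequalities. In *Proceedings of EuroCOLT*, pages 238–250, 1997.

S. Hanneke and A. Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200, 2026.

N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Unpublished notes, 1986.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. In *Proceedings of COLT*, 2019.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

C. Pabbaraju. Multiclass learnability does not imply sample compression. In *Proceedings of ALT*, 2024. arXiv:2308.06424.

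R. Samei, P. Semukhin, B. Yang, and S. Zilles. Sample compression for multi-label concept classes. Extended manuscript. Preliminary version in *Proceedings of COLT*, pages 371–393, 2014.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

R. A. Servedio. Smooth boosting and learning with malicious noise. *Journal of Machine Learning Research*, 4:633–648, 2003.

## Appendix A. Proofs Omitted From Section 4

**Proof of Lemma 9.** For each finite subclass $C'$, fix a scheme $(f_{C'},g_{C'})$ with $k$ examples and $b$ bits. Extend $g_{C'}$ arbitrarily to all messages. Let $\mathcal U$ be an ultrafilter on the set of finite subclasses that contains $\{C'\mid c\in C'\}$ for every $c\in C$. It exists because these sets have the finite intersection property.

Define $g(S',\sigma)(x)=y$ if $\{C'\mid g_{C'}(S',\sigma)(x)=y\}\in\mathcal U$. At most one label $y$ has this property. If none does, choose any label.

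Let $S$ be consistent with $c\in C$. For subclasses $C'$ containing $c$, the message $f_{C'}(S)$ takes only finitely many values. Hence one value $(S',\sigma)$ is taken on a set in $\mathcal U$, and we put $f(S)=(S',\sigma)$. For each $(x,y)\in S$, every subclass in that set satisfies $g_{C'}(S',\sigma)(x)=y$. Therefore $g(f(S))(x)=y$. ■

**Proof of Lemma 11.** Independently for each example $t\in A$, choose at most one test belonging to $t$, taking $z$ with probability $w_z/\kappa$. These probabilities sum to at most 1 by the definition of $\Omega(A)$. The chosen tests form a transversal $B$, and
$$\mathbb E|B|\le L/\kappa,\qquad \mathbb E\,\ell_{\hat w}(c)=\ell_w(c)\quad\text{for all }c\in C.$$

The function $\ell_{\hat w}$ is a sum of independent random functions, one for each example. Symmetrization with independent uniform signs $\xi_z$ gives
$$\mathbb E\max_{c\in C}|\ell_{\hat w}(c)-\ell_w(c)|\le2\kappa\,\mathbb E\max_{c\in C}\Big|\sum_{z\in B}\xi_z\,(e_z(c)-\eta)\Big| .$$

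Condition on $B$. Since $B$ is a transversal, the vectors $(e_z(c))_{z\in B}$ form a class of VC-dimension at most $d$. By Lemma 3, the conditional expectation of the maximum on the right is at most
$$K\sqrt{d|B|}+\eta\sqrt{|B|}\le2K\sqrt{d|B|}.$$
Jensen's inequality now yields
$$\mathbb E\max_{c\in C}|\ell_{\hat w}(c)-\ell_w(c)|\le4K\sqrt{dL\kappa}=\varepsilon/4 .$$

By Markov's inequality, this maximum exceeds $\varepsilon$ with probability at most $1/4$. Likewise, $|B|$ exceeds $s=4L/\kappa$ with probability at most $1/4$. Some outcome therefore has both required properties. ■
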